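# A least resistance sets the limit on voltage sensing in a linear electrolyte

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ionic shot noise has been proposed as the limit on how accurately an ion channel can sense voltage, but whether another mechanism could do better was left open. We settle this question in the model where it was posed: the linearized, fluctuating Poisson–Nernst–Planck electrolyte around a flat dielectric membrane of thickness $d$. We consider all sensors that, within a bounded region, read the ionic charge density or feel the field through overdamped charges of total mobility at most $M$. They may be nonlinear, consume energy and use feedback. We prove that the least squared error in a constant voltage is asymptotic to $2k_BTR/t$ at long measurement times $t$, where the resistance $R$ solves a variational problem. Passive sensors approach this error. Shot noise limits sensors that only count ions, but charges buried in the membrane can beat it. For a buried sensor of radius $a$, $R$ is asymptotically a friction resistance in series with the access resistance of a pore of radius $a+(d/\pi)\log\log M$, as this radius grows. No limit therefore depends on geometry alone, but the gain beyond the geometric value is only doubly logarithmic.

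## I. Introduction

A physical limit on sensing is most useful when it holds for every mechanism, since only then can it be compared with a molecule whose workings are unknown. Berg and Purcell expressed the limit on concentration sensing through the size of the sensor and the diffusion of the ligand [1]. Betancourt and Machta recently asked for the corresponding limit on voltage sensing [2], building on a continuum theory of electrical signaling [3].

They computed the noise of a sensor that counts ionic charge near a membrane. Shot noise exceeded Johnson–Nyquist noise by a factor of 50–250 and came close to the measured sensitivity of channels. They also analyzed a charged plate inside the membrane. Because the electric field can be felt without counting ions, they left open whether some sensor has less local noise than shot noise.

Related results do not decide this. Optimal linear weights are known for counting noninteracting ligands [4], where an absorbing sensor [5] does better by a factor of two in variance. A force-sensing limit is known for linear, passive, reciprocal bodies [6]. The friction of gating charges has long been modeled as an electrical resistance [7,8]. A general answer must cover nonlinear, driven sensors that disturb the electrolyte they measure.

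Here we determine the optimum over all such sensors in the linear electrolyte of Ref. [2]. We then evaluate it for ion counters and for buried charges, and bound the performance of channel populations. The lower bound uses the change of measure behind fluctuation–response inequalities [9], applied to the cheapest fluctuation that imitates the signal at the sensor. The matching construction uses the convex duality of optimal design and linear estimation [10,11]. Proofs are in the Supplemental Material.

## II. Dynamics of ions in the presence of a sensor

The membrane is the slab $|z|<b:=d/2$, with permittivity $\epsilon_m$. The water $W=\{|z|>b\}$ has permittivity $\epsilon$, conductivity $\alpha$ and Debye length $l_D$. We assume $\epsilon_m\le\epsilon$ and $l_D\le d$.

An ionic charge density $\rho$ on $W$ has electrostatic potential $\Phi_\rho$ and electrochemical potential $u_\rho=\Phi_\rho+l_D^2\rho/\epsilon$. The linearized Poisson–Nernst–Planck (PNP) dynamics are

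$$\partial_t\rho=\nabla\cdot\big(\alpha\nabla u_\rho+\sqrt{2\alpha k_BT}\,\boldsymbol\xi\big),\tag{1}$$

with white noise $\boldsymbol\xi$ and no flux into the membrane. This equation contains both noise sources of Ref. [2]. Twice the free energy of a profile, and the power it dissipates, are

$$\|\rho\|^2=\int_W\rho\,u_\rho,\qquad P(\rho)=\alpha\int_W|\nabla u_\rho|^2 .$$

A voltage $V$ between the baths produces the mean profile $V\rho_*$, where

$$\rho_*=\operatorname{sgn}(z)\frac{c}{l_D}e^{-(|z|-b)/l_D},\qquad \frac1c=\frac d{\epsilon_m}+\frac{2l_D}{\epsilon}.$$

The field of $\rho_*$ has magnitude $1/d_*$ in the membrane and at most $1/l_c$ in the water. Here $d_*:=\epsilon_m/c\approx d$ and $l_c:=\epsilon/c\approx70$ nm.

A sensor has two ways to measure. First, it may read $\rho$ perfectly in a bounded open set $\Omega\subset W$. Second, it may contain charges $q_j$ with mobilities $\mu_j$, confined to a region $K$:

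$$d\mathbf X_j=\mu_j\big(q_j\mathbf E(\mathbf X_j)+\mathbf F_j\big)dt+\sqrt{2\mu_jk_BT}\,d\mathbf B_j,\qquad \sum_jq_j^2\mu_j\le M.\tag{2}$$

We call $M$ the total mobility. The set $K$ is the closure of a bounded open set, and either $K$ or $\Omega$ may be empty.

The forces $\mathbf F_j$, the charges and the mobilities may depend on the sensor's entire history. The sensor may also push or pump ions according to that history. It starts with no information about $V$, and its equations of motion must be well posed (Sec. S2).

Each charge is spread by a fixed smooth radial kernel $\eta$ of radius $r_0\le d/4$, so the field it feels from $\rho$ is $\mathbf E_\rho=-\eta*\nabla\Phi_\rho$. We write $\mathbf E_*$ for the field of $\rho_*$. We call $K$ *buried* if it lies farther than $r_0$ from the water. The spreading then has no effect, because $\Phi_\rho$ is harmonic there.

A readout $O$ is any function of the sensor's history up to time $t$. Its error is $\delta V^2=\operatorname{Var}[O]/(\partial_V\langle O\rangle)^2$.

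## III. Exact limits on voltage sensing

A fluctuation $\varrho$ imitates one unit of voltage if it equals $\rho_*$ where ions are counted and nearly reproduces $\mathbf E_*$ where the charges move. The cheapest imitation defines a resistance:

$$\frac1{R_t}:=\inf_{\varrho=\rho_*\text{ on }\Omega}\Big\{P(\varrho)+\frac2t\|\varrho\|^2+M\max_K|\mathbf E_*-\mathbf E_\varrho|^2\Big\}.\tag{3}$$

As $t\to\infty$, $R_t$ increases to $R$, which is given by Eq. (3) without its middle term.

**Theorem 1 (Least resistance).** *Let $\delta V_{\min}$ be the infimum of the error over all sensors of Sec. II with resources $(K,M,\Omega)$. For every $V$ and every $t>0$,*

$$R_t\;\le\;\frac{t\,\delta V_{\min}^2}{2k_BT}\;\le\;\min\Big\{\frac2{\sqrt3}R_t,\;R\Big\}.$$

*The upper bound holds already for passive sensors, which keep fixed charges in fixed cages and report a linear time average. In particular, $t\,\delta V_{\min}^2\to2k_BTR$.*

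Energy consumption, feedback and nonlinear processing thus gain nothing at long times. At any finite time they reduce the optimal variance by at most a factor of $1.16$.

Equation (3) has a dual form, Eq. (S3), in which $R_t$ is the least resistance of a current pattern driven through the sensor. One part of this resistance is the friction of the charges. The other comes from spreading the current into the baths. Both parts can be bounded explicitly.

**Corollary.** *If $\Omega$ is empty and $K$ is buried and meets the midplane $z=0$, then*

$$\frac{d_*^2}{M}\le R\le\frac{d_*^2}{M}+\frac{\pi}{3\alpha d}.\tag{4}$$

In these units, the shot noise found in Ref. [2] for a sensor of width $\sigma$ is $R_{\rm shot}=l_c^2/(32\pi\alpha\sigma^2l_D)$. It diverges as $\epsilon_m/\epsilon\to0$, while Eq. (4) stays bounded. **Shot noise is therefore not a universal limit.** Table I shows that it can be beaten with the parameters of Ref. [2].

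| Sensor | Resistance (GΩ) | $\delta V$ in 10 μs (mV) |
|---|---|---|
| Shot noise of Ref. [2], $\sigma=1$ nm | 71 | 7.7 |
| Shot noise of Ref. [2], $\sigma=5$ nm | 2.9 | 1.5 |
| Optimum, one buried charge | 6.1–6.3 | 2.2–2.3 |
| Optimum, 16 buried charges | 0.38–0.59 | 0.56–0.70 |

*Table I. Long-time errors for $\alpha=1$ S/m, $\epsilon=80\epsilon_0$, $c=1\,\mu$F/cm², $d=5$ nm, $l_D=0.7$ nm and $T=300$ K. Each charge is elementary and is assumed to be as mobile as an aqueous ion, with $D=\alpha l_D^2/\epsilon$.*

## IV. Ion counting

Shot noise does constrain every sensor that only counts.

**Theorem 2 (Volume law).** *Let $M=0$ and $\Omega=\{|\mathbf x|<a,\ b<|z|<b+a\}$, where $\mathbf x$ is the position along the membrane and $l_D\le a\le l_c$. For an absolute constant $C$,*

$$\frac{l_c^2}{C\alpha a^3}\le R\le\frac{C\,l_c^2}{\alpha a^3}.$$

This has the order of $R_{\rm shot}$ when $a\sim\sigma\sim l_D$. For wider sensors the optimum scales with the inverse volume, and improves on $R_{\rm shot}$ by a factor of order $a/l_D$.

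The factor $l_c^2$ shows why counting is inefficient. Ions are charges that sit in water, where the signal field is weak. Likewise, a sensor that does not count, and whose charges lie entirely in the water, has $R\ge l_c^2/M$. This follows by taking $\varrho=0$. Burying the same charges lowers the friction term by $(\epsilon/\epsilon_m)^2$.

## V. The perfect local instrument

We next ask what limit remains as friction is removed. Let $\tilde M:=16+M/(\alpha d^3)$.

**Theorem 3 (Sensors of bounded size).** *If $K$ and $\Omega$ lie in a ball of radius $a$ centered on the midplane, then*

$$R\ge\frac1{\pi\alpha\,[\,a+l\log(\tilde M+a/d)\,]},$$

*where the length $l$ depends only on $d$, $l_D$, $\epsilon_m/\epsilon$ and $\eta$.*

Here $1/(\pi\alpha a)$ is the resistance from the two hemispheres to infinity. No combination of counting and field sensing does better, apart from a logarithmic enlargement of the ball.

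Some enlargement really occurs. The potential in the membrane is harmonic, so precise local measurements reveal it at a distance, as in superresolution [12]. For buried sensors we find the exact rate.

**Theorem 4 (Double-logarithmic law).** *Fix the material parameters and $0<h<b-r_0$. Let $\Omega$ be empty and $K=\{|\mathbf x|\le a,\ |z|\le h\}$, with $a\ge h$. Then*

$$R=(1+o(1))\Big[\frac{d_*^2}{M}+\frac1{2\alpha a_{\rm eff}}\Big],\qquad a_{\rm eff}:=a+\frac d\pi\log\log\tilde M,$$

*as $a_{\rm eff}\to\infty$, uniformly in $a$ and $M>0$.*

The second term is the two-sided access resistance of a pore of radius $a_{\rm eff}$ [13], although no ion crosses the membrane. At fixed $a$ we obtain

$$R\sim\frac{\pi}{2\alpha d\,\log\log\tilde M}\to0\qquad(M\to\infty).$$

No positive bound can therefore depend only on the electrolyte and the geometry. The escape is extremely slow: raising $\tilde M$ from $10^3$ to $10^{30}$ adds $0.73\,d$ to $a_{\rm eff}$.

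## VI. Populations of channels

We now use the whole-cell model of Ref. [2]. A membrane of area $\mathcal A$ has leak time $\tau_{\rm leak}$, and an input current $I(t)$ drives its uniform voltage mode. In the absence of the sensors this mode is $V_0(t)$, with thermal spectrum

$$S_0(\omega)=\frac{2k_BT\,\tau_{\rm leak}}{\mathcal Ac\,(1+\omega^2\tau_{\rm leak}^2)}.$$

We assume that this mode produces a field of magnitude $|V_0|/d_*$ in the membrane, and that the other modes are independent of $I$ and $V_0$.

**Theorem 5 (Populations).** *In this model, consider $N$ channels that sense only through buried charges, each with total mobility at most $M$. However they interact, their joint history is no more informative about $I$ than the single record*

$$dY=\frac{\sqrt{NM}}{d_*}V_0\,dt+\sqrt{2k_BT}\,dB,$$

*in the sense that it can be simulated from $Y$ and independent randomness.*

Let $\nu=N/\mathcal A$, and let $\mathrm{SNR}_{\rm cell}$ be the signal-to-noise ratio of a perfect readout of $V_0$. The record $Y$ has

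$$\mathrm{SNR}(\omega)=\frac{\mathrm{SNR}_{\rm cell}(\omega)}{1+\nu^*(\omega)/\nu},\qquad \nu^*(\omega)=\frac{c\,d_*^2}{M\tau_{\rm leak}}(1+\omega^2\tau_{\rm leak}^2).$$

Reaching half the performance of the perfect readout thus requires $\nu\ge\nu^*$, with or without cooperativity. For the 16-charge channel of Table I, $\tau_{\rm leak}=1$ ms and $\omega^{-1}=10\ \mu$s, this is about 38 channels/μm².

## VII. Discussion

In the linear electrolyte, the limit on voltage sensing is the thermal noise of the least resistive path through the sensor. Shot noise is the value of this limit for ion counters. A sensor with enough buried mobility passes it and is then held back by access resistance.

This changes the comparison with real channels. A resolution of 10 mV in 10–100 μs, as discussed in Ref. [2], corresponds to $10^2$–$10^3$ GΩ. That is at least two orders of magnitude above the 16-charge optimum. Within the model, ionic noise does not force such a value. If channels operate near a physical limit, the friction of their gating charges is the natural candidate, and fast gating currents probe it [8].

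These conclusions have restrictions. The sensor is fully nonlinear, but the electrolyte is linear and Gaussian, and we prove nothing about strongly coupled discrete ions or hydrodynamic effects. The dielectric geometry is fixed, so water-filled crevices that focus the field would change the numbers. The budget $M$ must include every charge of the sensor that moves in the field. Finally, our optimal sensor is a linear gauge, and we do not show that a two-state gate can match it.

---

# Supplemental Material

## S1. Introduction

Here we make the model precise and prove the results of the main text. Three lemmas are deferred to Sec. S8.

### Notation

- $\epsilon(z)$ is the piecewise constant permittivity, and $\gamma:=\epsilon_m/\epsilon$.
- $P_t(\varrho):=P(\varrho)+2\|\varrho\|^2/t$.
- Hats denote Fourier transforms in $\mathbf x$, and $\int_{\mathbf k}:=\int d^2\mathbf k/(2\pi)^2$.
- For functions of $z>b$, we set $|f|_k^2:=\int_b^\infty(|f'|^2+k^2|f|^2)\,dz$. Then $\sup|f|^2\le|f|_k^2/k$.
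- Constants $C$ may change from line to line.

## S2. Fluctuations in the Poisson–Nernst–Planck model

### The free field

Let $H$ be the Hilbert space of $\rho\in L^2(W)$ with finite Coulomb energy, with norm

$$\|\rho\|^2=\int\epsilon(z)|\nabla\Phi_\rho|^2+\frac{l_D^2}{\epsilon}\int_W\rho^2 .$$

The form $P$ is closed and densely defined on $\mathcal D=H\cap H^1(W)$. Its operator $A\ge0$ is $A\rho=-\alpha\nabla^2u_\rho$ with the no-flux condition. The infimum in Eq. (3) is over $\mathcal D$. The constraint can be met by cutting off $\rho_*$ smoothly.

The equilibrium fluctuation of Eq. (1) is the centered Gaussian process $Z_s(g)$, $g\in H$, with

$$\mathbb E[Z_s(g)Z_{s'}(g')]=k_BT\,\langle g,e^{-A|s-s'|}g'\rangle .$$

For a bounded functional $L=\langle g,\cdot\rangle$ we write $L(Z_s)=Z_s(g)$. The functionals $\rho\mapsto\mathbf E_\rho(\mathbf r)$ are bounded and depend smoothly on $\mathbf r$. By Sobolev embedding, the field of $Z_s$ and its gradient have square-integrable maxima on $K$.

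### The sensor

By linearity, the ionic density is $\rho^0+\rho^{\rm back}$. The free part is $\rho^0=V\rho_*+Z$, with field $\mathbf E^0$. The part $\rho^{\rm back}$ is the response to the sensor's charges and actions, and is determined by the sensor's history. Initially it is the static screening cloud of those charges.

Put $m_j=q_j^2\mu_j$. The voltage and the thermal noise enter Eq. (2) only through

$$d\mathbf Y_j=\sqrt{m_j}\,\mathbf E^0(\mathbf X_j,s)\,ds+\sqrt{2k_BT}\,d\mathbf B_j,\tag{S1}$$

where the sign of $q_j$ is absorbed into $\mathbf B_j$.

The *record* consists of the $\mathbf Y_j$, the restriction $\rho^0|_\Omega$, and private randomness independent of $V$, $Z$ and the $\mathbf B_j$. Well-posedness means that the record determines the sensor's history causally.

Formally, then, a sensor is any rule making finitely many $\mathbf X_j(s)\in K$ and $m_j(s)\ge0$, with $\sum m_j\le M$, progressively measurable functions of the record. A readout is any function of the record on $[0,t]$ with finite variance.

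Given $Z$, the squared drift in Eq. (S1) is bounded by the integrable function $M\max_K|\mathbf E^0(\cdot,s)|^2$. Girsanov's theorem therefore gives a unique law for the record.

## S3. Optimal sensors

This section proves Theorem 1.

### The lower bound

Fix $\varrho\in\mathcal D$ with $\varrho=\rho_*$ on $\Omega$. At voltage $V+\Delta$, put $Z'=Z+\Delta\varrho$. Then

$$\rho^0=V\rho_*+Z'+\Delta(\rho_*-\varrho).$$

We compare the law of $(Z',\mathbf Y)$ at voltage $V+\Delta$ with the law of $(Z,\mathbf Y)$ at voltage $V$, holding the private randomness fixed. The last term above vanishes on $\Omega$. Hence the record, the positions $\mathbf X_j$, the mobilities $m_j$ and the readout are the same functions of these pairs in both cases.

By Lemma 1, the law of $Z'$ has a density with respect to that of $Z$, with second moment $\exp[\Delta^2tP_t(\varrho)/2k_BT]$.

Conditionally on this field, the two laws of $\mathbf Y$ differ by the drift $\Delta\sqrt{m_j}(\mathbf E_*-\mathbf E_\varrho)(\mathbf X_j)$. Its squared norm is at most $\Delta^2M\max_K|\mathbf E_*-\mathbf E_\varrho|^2$. The conditional Girsanov density thus has second moment at most

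$$\exp\big[\Delta^2tM\max_K|\mathbf E_*-\mathbf E_\varrho|^2/2k_BT\big].$$

Multiply the two densities, apply the Cauchy–Schwarz inequality, and optimize over $\varrho$. This gives

$$\big(\langle O\rangle_{V+\Delta}-\langle O\rangle_V\big)^2\le\operatorname{Var}_V[O]\,\big(e^{\Delta^2t/(2k_BTR_t)}-1\big).\tag{S2}$$

Letting $\Delta\to0$ yields $\delta V^2\ge2k_BTR_t/t$.

### The dual problem

A *pattern* is a functional

$$L(\rho)=\sum_j\mathbf p_j\cdot\mathbf E_\rho(\mathbf r_j)+\int_\Omega f\rho ,$$

with finitely many $\mathbf r_j$ in the interior of $K$, $f\in L^2(\Omega)$, and $L(\rho_*)=1$. Write $p=\sum|\mathbf p_j|$. We claim that

$$R_t=\inf_L\Big\{\frac{p^2}M+\sup_{\varrho\in\mathcal D}\frac{L(\varrho)^2}{P_t(\varrho)}\Big\}.\tag{S3}$$

If $M=0$, the $\mathbf p_j$ and the first term are omitted throughout.

For any $\varrho$ admissible in Eq. (3),

$$1=L(\varrho)+L(\rho_*-\varrho)\le|L(\varrho)|+p\max_K|\mathbf E_*-\mathbf E_\varrho|.$$

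The Cauchy–Schwarz inequality now gives "$\le$" in Eq. (S3). The same argument without the term $2\|\varrho\|^2/t$ gives

$$R\le\frac{p^2}M+\sup_\varrho\frac{L(\varrho)^2}{P(\varrho)}.\tag{S4}$$

Equation (S4) holds for any linear $L$ with $L(\rho_*)=1$ and $|L(\rho_*-\varrho)|\le p\max_K|\mathbf E_*-\mathbf E_\varrho|$ for all admissible $\varrho$.

For the reverse inequality we may assume $R_t<\infty$. Give $\mathcal D\times C(K;\mathbb R^3)$ the norm $(P_t(\varrho)+M\|\mathbf e\|_\infty^2)^{1/2}$. Fix an admissible $\varrho_0$, and let $\mathcal D_0$ consist of the profiles that vanish on $\Omega$. Then $R_t^{-1/2}$ is the distance from $(\varrho_0,\mathbf E_*-\mathbf E_{\varrho_0})$ to the subspace $\{(\varrho,-\mathbf E_\varrho):\varrho\in\mathcal D_0\}$.

The Hahn–Banach theorem supplies a functional $L_0$ on $\mathcal D$ and a vector measure $\mathbf p$ on $K$, of total variation $\|\mathbf p\|$, such that

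$$\sup\frac{L_0^2}{P_t}+\frac{\|\mathbf p\|^2}M=R_t,\qquad L_0(\varrho_0)+\int(\mathbf E_*-\mathbf E_{\varrho_0})\cdot d\mathbf p=1,$$

and $L_0(\varrho)=\int\mathbf E_\varrho\cdot d\mathbf p$ on $\mathcal D_0$.

The space $\mathcal D_0$ is the common kernel of the functionals $\int_\Omega f\varrho$. So $L_0-\int\mathbf E_\varrho\cdot d\mathbf p$ is a norm limit of such functionals. Also, $\mathbf E_\varrho(\mathbf r)$ is norm-continuous in $\mathbf r$ as a functional of $\varrho$. We may therefore approximate $\mathbf p$ by finitely many interior atoms without increasing its total variation.

The resulting functionals converge to $L_0$ in norm, and their values on $\rho_*$ converge to 1. Normalizing them proves Eq. (S3).

### A passive sensor

Given a pattern, place a charge with $m_j=M|\mathbf p_j|/p$ in a reflecting cube of side $\delta$ centered at $\mathbf r_j$. Let $\mathbf J_j$ be the total impulse it delivers to the walls. The readout is

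$$O=\frac1t\Big[\sum_j\frac{\mathbf p_j\cdot\mathbf J_j}{q_j}+\int_0^tds\int_\Omega f\rho\Big].$$

We first show that the back-action is nearly constant. It obeys

$$\partial_s\rho^{\rm back}=-A\big(\rho^{\rm back}-\rho^{\rm eq}(\mathbf X)\big).$$

The static cloud is $\rho^{\rm eq}=-\epsilon\Psi/l_D^2$, where $\Psi\in H^1(\mathbb R^3)$ is the screened potential of the spread charges. It is thus a smooth $\mathcal D$-valued function of their positions.

Since $\|Ae^{-As}g\|\le(P(g)/s)^{1/2}$, Duhamel's formula shows that $\rho^{\rm back}$ stays within $O(\delta)$ of a constant in $H$ on $[0,t]$. The direct Coulomb and image forces are also constant up to $O(\delta)$.

Integrating Eq. (2), including the wall force, now gives

$$O=\text{const}+V+\frac1t\int_0^tL(Z_s)\,ds+\frac1t\sum_j\sqrt{\frac{2k_BT}{m_j}}\,\mathbf p_j\cdot\mathbf B_j(t)+e_\delta .$$

The remainder $e_\delta$ is a function of $V$, $Z$ and the trajectories. It is $O(\delta)$ in $L^2$, and its explicit $V$-derivative is $O(\delta)$.

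By Girsanov's theorem, the law of $(Z,\mathbf Y)$ depends smoothly on $V$, with Fisher information bounded uniformly in $\delta$. Hence $\partial_V\langle e_\delta\rangle=O(\delta)$, and $\partial_V\langle O\rangle\to1$ as $\delta\to0$.

The Brownian term has variance $2k_BTp^2/(Mt)$. Let $n_L(d\lambda)$ be the spectral measure of $L$ with respect to $A$, and put $x=\lambda t$. Then

$$\operatorname{Var}\Big[\frac1t\int_0^tL(Z_s)\,ds\Big]=2k_BT\int\frac{x-1+e^{-x}}{x^2}\,dn_L,\qquad \sup\frac{L^2}{P_t}=\int\frac{t\,dn_L}{x+2}.$$

We use two elementary bounds:

$$\frac{x-1+e^{-x}}{x^2}\le\frac1{x+1},\qquad \frac{x-1+e^{-x}}{x^2}\le\frac{x+6}{x^2+6x+12}\le\frac{2/\sqrt3}{x+2}.$$

The first is equivalent to $1+x\le e^x$. The middle inequality of the second is equivalent to $\coth(x/2)\le2/x+x/6$.

Optimizing over patterns by Eq. (S3), the first bound gives $t\,\delta V_{\min}^2/2k_BT\le R_{2t}\le R$. The second gives $t\,\delta V_{\min}^2/2k_BT\le(2/\sqrt3)R_t$. ∎

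## S4. Ion counting

This section proves Theorem 2, and all its constants are absolute. Odd and even profiles are orthogonal for $P$, and the weight used below is odd, so we need only odd profiles.

Eliminating the harmonic potential inside the membrane gives, for each $\mathbf k$,

$$\int_b^\infty\hat\varrho\,\bar g\,dz=(\hat\Phi,g)_k,\qquad (g,g)_k:=\epsilon|g|_k^2+\epsilon_mk\coth(kb)\,|g(b)|^2,$$

where $(\cdot,\cdot)_k$ is the associated inner product.

### The lower bound on $R$

Take $\varrho=\chi(\mathbf x/a)\rho_*(z)$, where $\chi$ is a fixed smooth cutoff equal to 1 on the unit disk. Write $\chi_a=\chi(\cdot/a)$. Then

$$\epsilon|\hat\Phi|_k^2\le(\hat\Phi,\hat\Phi)_k\le c\,|\hat\chi_a|\,|\hat\Phi|_k/\sqrt k .$$

It follows that

$$\int_W|\nabla\Phi|^2\le\frac{2}{l_c^{2}}\int_{\mathbf k}\frac{|\hat\chi_a|^2}k=\frac{Ca^3}{l_c^2}.$$

Direct integration gives $(l_D^2/\epsilon)^2\int_W|\nabla\varrho|^2\le C(l_Da^2+l_D^3)/l_c^2$. Since $l_D\le a$, we obtain $1/R\le P(\varrho)\le C\alpha a^3/l_c^2$.

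### The upper bound on $R$

Let $\chi\ge0$ now be a fixed smooth bump supported in the unit disk, and take

$$f=\operatorname{sgn}(z)\,\chi(\mathbf x/a)\,\big(1-(|z|-b)/a\big)_+ .$$

Since $a\ge l_D$, the signal satisfies $\int f\rho_*\ge ca^2/C$.

For any odd $\varrho$,

$$(\hat\Phi,\hat u)_k=(\hat\Phi,\hat\Phi)_k+\frac{l_D^2}{\epsilon}\int_b^\infty|\hat\varrho|^2dz,$$

so $(\hat\Phi,\hat\Phi)_k\le(\hat u,\hat u)_k$. Our assumptions give $d_*\le3d$ and $a\le l_c$, and hence $\epsilon_mk\coth(kb)\le\epsilon(k+6/a)$. Therefore

$$(\hat u,\hat u)_k\le\epsilon\Big(2+\frac6{ka}\Big)|\hat u|_k^2,\qquad(\hat f,\hat f)_k\le C\epsilon|\hat\chi_a|^2\Big(\frac1a+k^2a\Big).$$

Applying the Cauchy–Schwarz inequality in $(\cdot,\cdot)_k$ and then in $\mathbf k$ gives $(\int f\varrho)^2\le C\epsilon^2aP(\varrho)/\alpha$. By Eq. (S4),

$$R\le\frac{C\epsilon^2a}{\alpha c^2a^4}=\frac{Cl_c^2}{\alpha a^3}.\qquad∎$$

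## S5. Sensors of bounded size

This section proves Theorem 3. We use units with $d=\epsilon=1$, and constants may depend on the parameters listed in the theorem. Let $B_r$ be the ball of radius $r$ and put $a_1=a+3$.

### The trial profile

Choose $0\le\chi\le1$ smooth and radial, equal to 1 on $B_a$ and to 0 outside $B_{a+1}$, with $|\nabla\chi|\le2$.

For $a_1<s<s'$, define $v$ on $W$ as $\operatorname{sgn}(z)$ times a radial function. This function is $0$ on $B_s$, equals $1/2$ outside $B_{s'}$, and is harmonic in between. Then $\int_W|\nabla v|^2\le\pi s/(1-s/s')$.

Put $\beta=l_D^{-2}(1-\chi)1_W$ and solve

$$-\nabla\cdot(\epsilon(z)\nabla\Phi)+\beta(\Phi-v)=0,\qquad\Phi-\Phi_*\in H^1(\mathbb R^3),$$

where $\Phi_*$ is the odd potential of $\rho_*$. The difference $\Phi-\Phi_*$ has a compactly supported source, and the form $Q(F)=\int(\epsilon(z)|\nabla F|^2+\beta F^2)$ is coercive on $H^1$. So a unique solution exists. It is odd, and $|\Phi|\le1/2$ by the maximum principle.

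The profile $\varrho=\rho_*-\beta(v-\Phi)$ lies in $\mathcal D$ and equals $\rho_*$ on $W\cap B_a$. It satisfies

$$u_\varrho=\tfrac12\operatorname{sgn}(z)-v-\chi\Phi,\qquad\mathbf E_*-\mathbf E_\varrho=-\eta*\nabla\Phi .$$

Since $\Phi$ is odd, $\int_{B_{a_1}}\Phi^2\le a_1^2\int_{B_{a_1}}|\nabla\Phi|^2$. The supports of $v$ and $\chi$ are disjoint, so

$$\frac1R\le\frac{\pi\alpha s}{1-s/s'}+C\alpha\tilde Ms^2\int_{B_{a_1}}|\nabla\Phi|^2.\tag{S5}$$

### Decay of the field

We use Agmon's weighted energy method [14]. Each membrane point outside $B_{a_1}$ is joined to the layer $b<z<b+1$ by a vertical segment that avoids $B_{a+1}$. Integrating along these segments gives

$$\int_{|\mathbf r|>a_1}\epsilon(z)F^2\le\lambda^2Q(F),$$

with $\lambda$ independent of $a$.

Put $\delta=e^{-(s-a_1)/2\lambda}$, assume $\delta\le1/2$, and set

$$\zeta=\big(\min\{1,e^{-(|\mathbf r|-a_1)/2\lambda}\}-\delta\big)_+ .$$

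This function is supported in $\overline{B_s}$, where $v=0$. On the support of its gradient, $|\nabla\zeta|^2\le(\zeta^2+\delta^2)/2\lambda^2$. Testing the equation with $\zeta^2\Phi$ gives

$$Q(\zeta\Phi)=\int\epsilon(z)|\nabla\zeta|^2\Phi^2\le\tfrac12Q(\zeta\Phi)+C\delta^2s^3 .$$

Thus $\int_{B_{a_1}}|\nabla\Phi|^2\le C\delta^2s^3$.

Choose $s=a_1+6\lambda\log(\tilde M+a)$, so that $\delta^2=(\tilde M+a)^{-6}$. The last term of Eq. (S5) is then at most $C\alpha$. Letting $s'\to\infty$ proves the theorem. ∎

## S6. Buried sensors

Let $\hat e(\mathbf k)$ be the Fourier transform of $\partial_z\Phi_\varrho(\mathbf x,0)$, and let $w(k)$ be the weight in Lemma 2. For real radial $F$, that lemma and the Cauchy–Schwarz inequality give

$$\Big(d_*\int_{\mathbf k}F\hat e\Big)^2\le R_F\,P(\varrho),\qquad R_F:=\frac1{\pi\alpha}\int_0^\infty F^2w\,dk.\tag{S6}$$

### A single position

The lower bound in Eq. (4) follows by taking $\varrho=0$.

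For the upper bound, apply Eq. (S4) to $L=d_*\partial_z\Phi$, evaluated at a midplane point of $K$, which we take as the origin. Here $p=d_*$ and $F=1$, so

$$R_F\le\frac1{\pi\alpha}\int_0^\infty\Big(\frac{kb}{\sinh kb}\Big)^2dk=\frac{\pi}{3\alpha d}.$$

This proves the Corollary. ∎

The rest of this section proves Theorem 4. Constants may depend on $h$ and the material parameters, but not on $a$, $M$ or $n$.

### The lower bound on $R$

Take $n=\lceil\log\tilde M\rceil$, and let $\Lambda$ and $g$ be as in Lemma 3. Prescribe $\hat e=2\pi g(k)/(d_*k)$, and use the odd profile $\varrho$ that gives equality in Lemma 2. In the membrane,

$$d_*\Phi_\varrho=\int_0^\infty g(k)J_0(k|\mathbf x|)\frac{\sinh kz}k\,dk,\qquad P(\varrho)=\pi\alpha\int_0^\infty\frac{g^2}w\,dk .$$

Strictly, we restrict $g$ to $[k_0,k_1]$, so that $\varrho\in\mathcal D$, and then let $k_0\to0$ and $k_1\to\infty$. Both $P$ and the field on $K$ converge, because $g$ is bounded and $|g|\le Ce^{-bk}$ at large $k$.

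The two components of $d_*\nabla\Phi_\varrho$ are integrals of $g$ against $J_0(k|\mathbf x|)\cosh kz$ and $-J_1(k|\mathbf x|)\sinh kz$. These are even entire functions of $k$, with values 1 and 0 at the origin. Since $|J_0(\zeta)|$ and $|J_1(\zeta)|$ are at most $e^{|\operatorname{Im}\zeta|}$, Lemma 3 applies on $K$. It gives

$$\delta:=d_*\max_K|\mathbf E_*-\mathbf E_\varrho|\le Ce^{-2n}.$$

Next we evaluate $P$. On the real line, $|\Gamma(1+iy)|^2=\pi y/\sinh\pi y$, so $w=|\Lambda|^2\psi$, with $\psi$ as in Lemma 2. The phase of $\Lambda$ is $s_0k+\varphi_0(k)$, where

$$s_0=a+\frac d\pi\log\frac n{\cos\vartheta}=a_{\rm eff}+O(d),$$

and $\varphi_0$ is a fixed smooth function with $\varphi_0(0)=0$. Substituting $x=s_0k$ and using dominated convergence,

$$G_0:=P(\varrho)=\frac{4\alpha s_0}\pi\int_0^\infty\frac{\sin^2(x+\varphi_0(x/s_0))}{x^2\,\psi(x/s_0)}\,dx=(2+o(1))\,\alpha a_{\rm eff}.$$

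Finally, put $G_1=M/d_*^2$ and use the trial profile $\tau\varrho$, with $\tau=G_1/(G_0+G_1)$. The triangle inequality gives

$$R^{-1/2}\le\big(\tau^2G_0+(1-\tau)^2G_1\big)^{1/2}+\tau\delta\sqrt{G_1}\le\Big(\frac1{G_0}+\frac1{G_1}\Big)^{-1/2}\Big(1+\delta\sqrt{\frac{G_1}{G_0}}\Big).$$

Our choice of $n$ makes $\delta^2G_1\le C\alpha d$. The last factor is thus $1+o(1)$, which proves the lower bound.

### The upper bound on $R$

For a function on the midplane, define the disk average

$$\langle G\rangle_r=\int_{|\mathbf x|<1}\frac{G(r\mathbf x)\,d^2\mathbf x}{2\pi\sqrt{1-|\mathbf x|^2}} .$$

Its Fourier multiplier is $\sin(kr)/kr$. Applying Eqs. (S4) and (S6) to $L=d_*\langle\partial_z\Phi\rangle_a$, with $w\le1$, gives

$$R\le\frac{d_*^2}M+\frac1{2\alpha a}.\tag{S7}$$

To reach beyond the radius $a$ we use derivatives, combined as in the reproducing kernel of a de Branges space [15]. Put

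$$\Pi(k)=\prod_{j=1}^n\Big(1+\frac{ikb}{\pi j}\Big)^2=\Pi_0(k^2)+ik\,\Pi_1(k^2),\qquad r=a-h,\qquad s=r+\frac d\pi\sum_{j=1}^n\frac1j,$$

where $\Pi_0$ and $\Pi_1$ are real polynomials. Define

$$L(\Phi)=\frac{d_*}s\Big[r\big\langle\Pi_0(\partial_z^2)\partial_z\Phi\big\rangle_r+\partial_r\Big(r\big\langle\Pi_1(\partial_z^2)\partial_z\Phi\big\rangle_r\Big)\Big],$$

where $\partial_r$ acts on $r\langle\cdot\rangle_r$ only. Since $\Pi_0(0)=1$ and $\Pi_1(0)=s-r$, we have $L(\Phi_*)=1$.

On harmonic functions $\partial_z^2$ acts as $k^2$. So $L$ has the form in Eq. (S6), with

$$F(k)=\frac{\operatorname{Im}[e^{irk}\Pi(k)]}{sk}.$$

The product formula for $\sinh$ gives $|\Pi|\le\sinh(kb)/kb$, and hence $|\Pi|^2w\le1$. Therefore

$$F^2w\le\frac{\operatorname{Re}(1-\Theta)}{2s^2k^2},\qquad\Theta(k):=e^{2irk}\frac{\Pi(k)}{\Pi(-k)}.$$

The function $\Theta$ is analytic and bounded in the upper half-plane, with $\Theta(0)=1$ and $\Theta'(0)=2is$. The half-residue at the origin gives

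$$\int_{\mathbb R}\frac{\operatorname{Re}(1-\Theta)}{2k^2}\,dk=\pi s .$$

Thus $R_F\le1/(2\alpha s)$.

It remains to bound the friction. Every point sampled by $L$ is the center of a ball of radius $h$ inside $K$. At such a point, the $j$-th derivatives of the harmonic function $\partial_z\Phi$ are at most $(3j/h)^j\max_K|\nabla\Phi|$ [16].

As a polynomial in $kb/\pi$, $\Pi$ has coefficients whose absolute values sum to $(n+1)^2$. Also $r/s\le1$ and $d/s\le\pi$. Hence $|L(\Phi)|\le p\max_K|\nabla\Phi|$ with $p\le d\,(Cn)^{2n+2}$, uniformly in $a$. By Eq. (S4),

$$R\le\frac{d^2(Cn)^{4n+4}}M+\frac1{2\alpha s}.\tag{S8}$$

Now take any sequence with $a_{\rm eff}\to\infty$. Every subsequence has a further subsequence in one of two cases.

1. If $a/(d\log\log\tilde M)\to\infty$, then $a\sim a_{\rm eff}$ and Eq. (S7) gives the claim.
2. If $a=O(d\log\log\tilde M)$, then $\tilde M\to\infty$. Take $n=\lfloor\log\tilde M/(\log\log\tilde M)^2\rfloor$ in Eq. (S8). Then $s\sim a_{\rm eff}$, and the first term is $\tilde M^{-1+o(1)}/(\alpha d)=o(1/\alpha a_{\rm eff})$.

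This proves the upper bound and its uniformity. ∎

## S7. Populations of channels

This section proves Theorem 5. Treat the population as one sensor with total mobility $NM$, and put $g=\sqrt{NM}/d_*$.

Reveal the nonuniform modes to the sensor, which can only add information. Subtracting their contribution from Eq. (S1) leaves

$$d\tilde{\mathbf Y}_j=\mathbf g_jV_0\,ds+\sqrt{2k_BT}\,d\mathbf B_j .$$

The gains $\mathbf g_j$ are causal functions of the enlarged record, and $\sum|\mathbf g_j|^2\le g^2$. Add one auxiliary input of the same form, with its gain chosen to make this an equality. Define

$$dY=g^{-1}\sum_j\mathbf g_j\cdot d\tilde{\mathbf Y}_j .$$

By Lévy's characterization of Brownian motion, $dY=gV_0\,ds+\sqrt{2k_BT}\,dB$, with $B$ independent of $(I,V_0)$.

By Girsanov's theorem, the likelihood of the enlarged record given $(I,V_0)$, relative to its law when $V_0=0$, is

$$\exp\Big[\frac1{2k_BT}\Big(g\int V_0\,dY-\frac{g^2}2\int V_0^2\,ds\Big)\Big].$$

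This depends on the record only through $Y$. The conditional law of the record given $Y$ therefore does not depend on $(I,V_0)$, and sampling from it is the required simulation. ∎

## S8. Technical Lemmas

### Shifting the free field

> **Lemma 1.** For $\varrho\in\mathcal D$, the law of $(Z_s+\Delta\varrho)_{0\le s\le t}$ has a density with respect to the law of $Z$. The second moment of this density is $\exp[\Delta^2tP_t(\varrho)/2k_BT]$.

For $\varrho$ in the domain of $A$, put

$$U=\frac1{2k_BT}\Big[Z_0(\varrho)+Z_t(\varrho)+\int_0^tZ_s(A\varrho)\,ds\Big].$$

For $0\le s\le t$,

$$\int_0^tAe^{-A|s-s'|}ds'=2-e^{-As}-e^{-A(t-s)}.$$

Hence $\operatorname{Cov}(U,Z_s(g))=\langle g,\varrho\rangle$ for every $g\in H$, and $\operatorname{Var}U=tP_t(\varrho)/2k_BT$. Both identities extend to $\varrho\in\mathcal D$ by density.

Tilting a Gaussian law by $\exp(\Delta U-\Delta^2\operatorname{Var}U/2)$ shifts each mean by $\Delta$ times its covariance with $U$. This is the required density, and its second moment is $\exp(\Delta^2\operatorname{Var}U)$. ∎

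### The cost of a midplane field

> **Lemma 2.** Put $\kappa=(k^2+l_D^{-2})^{1/2}$ and
> $$w(k)=\Big(\frac{kb}{\sinh kb}\Big)^2\frac{\psi(k)}{(1+k^2l_D^2)^2},\qquad\psi(k)=\frac{\kappa(2\kappa+k)}{2(\kappa+k)^2}\Big[\frac{b+\gamma l_D}{b+\gamma kb\coth(kb)/\kappa}\Big]^2 .$$
> Then $\psi$ is continuous and bounded away from zero, $\psi(0)=1$, and $w\le(kb/\sinh kb)^2$. Every $\varrho\in\mathcal D$ satisfies
> $$P(\varrho)\ge\frac{\alpha d_*^2}2\int_{\mathbf k}\frac{k|\hat e|^2}{w}.$$
> For any bounded, real, radial $\hat e$ supported in an annulus, equality is attained by an odd $\varrho\in\mathcal D$.

The even part of $\varrho$ adds to $P$ and does not affect $\hat e$, so let $\varrho$ be odd.

In the membrane, $\hat\Phi=\hat e\sinh(kz)/k$. In the water, $(\kappa^2-\partial_z^2)\hat\Phi=\hat u/l_D^2$. Multiply the latter by $e^{-\kappa(z-b)}$ and integrate over $z>b$. Continuity of $\Phi$ and of $\epsilon(z)\partial_z\Phi$ gives

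$$\hat e\,\Big[\gamma\cosh kb+\frac\kappa k\sinh kb\Big]=\frac1{l_D^2}\int_b^\infty\hat u\,e^{-\kappa(z-b)}dz .$$

In the norm $|\cdot|_k$, the last integral is represented by the Neumann solution of $(k^2-\partial_z^2)u_0=e^{-\kappa(z-b)}$, namely

$$u_0=l_D^2\Big[\frac\kappa ke^{-k(z-b)}-e^{-\kappa(z-b)}\Big],\qquad|u_0|_k^2=\frac{2\kappa+k}{2k\kappa(\kappa+k)^2}.$$

The Cauchy–Schwarz inequality and $d_*=2(b+\gamma l_D)$ now give

$$|\hat u|_k^2\ge\frac{d_*^2\,k\,|\hat e|^2}{4w},$$

with equality when $\hat u\propto u_0$. Since $P=2\alpha\int_{\mathbf k}|\hat u|_k^2$, the inequality follows.

For $\hat e$ supported in an annulus, the optimal $u$ and the corresponding $\Phi$ are in $H^1$. So $\varrho=\epsilon(u-\Phi)/l_D^2$ lies in $\mathcal D$.

The first factor of $\psi$ lies in $[3/8,1]$. The bound $kb\coth(kb)/\kappa\le l_D+b$ then shows that $\psi$ is bounded away from zero. The bounds $\kappa l_D\ge1$ and $kb\coth kb\ge1$ give $w\le(kb/\sinh kb)^2$. ∎

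### A reproducing formula

> **Lemma 3.** Let $\vartheta=\frac\pi4(1+h/b)$ and $y=kb/\pi$. For an integer $n\ge1$, put
> $$\Lambda(k)=e^{iak}\Big(\frac n{\cos\vartheta}\Big)^{2iy}\frac{\Gamma(1-iy)^2}{(1-ikl_D)^2},\qquad g(k)=\frac{2\operatorname{Im}\Lambda(k)}{\pi k}.$$
> If $f$ is even and entire, with $|f(k)|\le e^{a|\operatorname{Im}k|+h|\operatorname{Re}k|}$, then
> $$\Big|\int_0^\infty gf\,dk-f(0)\Big|\le Ce^{-2n},$$
> where $C$ depends only on $h/b$.

The function $\Lambda$ is analytic in the closed upper half-plane, with $\Lambda(0)=1$ and $\Lambda(-k)=\overline{\Lambda(k)}$ for real $k$. Rotating the contour in Euler's integral by $\pm\vartheta$ gives

$$|\Gamma(x+iy')|\le\Gamma(x)(\cos\vartheta)^{-x}e^{-\vartheta|y'|}\qquad(x>0).$$

Since $2\vartheta>\pi h/b$, the product $\Lambda f$ decays exponentially in each horizontal strip of that half-plane. We may therefore move the contour:

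$$\int_0^\infty gf\,dk=\frac1{\pi i}\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{\Lambda f}k\,dk=f(0)+\frac1{\pi i}\int_{\operatorname{Im}y=n}\Lambda f\,\frac{dy}y .$$

On the line $\operatorname{Im}y=n$, the factor $e^{iak}$ cancels the growth of $f$ in $\operatorname{Im}k$, and $|1-ikl_D|\ge1$. The bound on $\Gamma$ with $x=n+1$ gives

$$|\Lambda f|\le\frac{(n!/n^n)^2}{\cos^2\vartheta}\,e^{-(2\vartheta-\pi h/b)|\operatorname{Re}y|}.$$

Finally, $|y|\ge n$ and $(n!/n^n)^2\le e^2ne^{-2n}$. Integrating over $\operatorname{Re}y$ proves the claim. ∎
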